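# Sharp Identification of Direct Causal Parents via Invariance and Minimum Error Testing, With or Without Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

MMSE-ICP (Nguyen & Sabuncu, 2024) searches for the causal parents of a target using invariance tests and prediction errors. Its identifiability theorem states that it finds all parents whenever all of them descend from the environment. We show that this condition is not sufficient for any method, and we replace it with an exact result. If faithfulness is assumed only for tests whose response is the target, the parent sets compatible with the observed distribution form an interval $L\subseteq P\subseteq U$. Our algorithm, cycleICP, computes both ends. The set $L$ contains the output of MMSE-ICP and can be arbitrarily larger, because chordless cycles among the target's ancestors certify parents just as interventions do. Hidden confounding of the covariates, interventions on the target and non-additive noise are all allowed. For $d$ covariates and a fixed degree bound $k\ge2$, finding $L$ takes $\Theta(d^{k+1})$ tests. In random DAGs whose average degree grows faster than $\log d$, cycleICP identifies the whole parent set with high probability, even with no intervention.

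## 1 Introduction

Local causal discovery asks for the direct causes of one target $Y$. Invariant causal prediction (ICP) approaches it by fitting models of $Y$ alone and checking which predictor sets make $Y$ independent of the environment $E$ (Peters et al., 2016). No covariate has to be modelled. However, ICP reports few parents when few variables are perturbed. Invariant ancestry search (IAS) reports more variables, but certifies them only as ancestors (Mogensen et al., 2022).

Nguyen & Sabuncu (2024) add the minimum mean squared error (MMSE) as a second source of information. Their algorithm MMSE-ICP returns the most predictive minimally invariant set. Their Theorem 3.4 states that, with correct tests, this set is $\mathsf{PA}(Y)$ whenever $\mathsf{PA}(Y)\subseteq\mathsf{DE}(E)$. The proof asserts that no proper subset of the parents is invariant, which fails in Figure 1. In graph (a), no method can repair the claim. In graph (b), the missing parent can be found from prediction errors.

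```
(a)  E → X1 → X2 → Y          (b)  E → X1 → X2 → X3 → X4 → Y
         └─────────↑                   └───────────────────↑
```

*Figure 1. Both graphs have the edge $X_1\to Y$ and satisfy $\mathsf{PA}(Y)\subseteq\mathsf{DE}(E)$. ICP, IAS and MMSE-ICP all return $\{X_1\}$. In (b), $X_3$ belongs to a minimal set screening $X_2$ from $Y$, and $X_2$ belongs to one screening $X_3$. Each is therefore an ancestor of $Y$ or of the other. Acyclicity makes both ancestors of $Y$, and this in turn certifies $X_4$.*

We propose cycleICP, which applies this reasoning systematically, and prove that it misses nothing. Theorem 3.8 describes every parent set compatible with the data, with no condition on where $E$ acts. The gain has a simple graphical form. Remove $Y$ and its parents from the moral graph of the ancestors of $Y$.

- MMSE-ICP finds the parents adjacent to the component containing $E$.
- cycleICP also finds the parents adjacent to any component that meets a chordless cycle.
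- A single alternative model, with the same observed distribution, has none of the remaining parents as causes of $Y$.

We also show that cycleICP uses an optimal number of tests up to a constant (Section 3.4), and we determine when it achieves full identification in random graphs (Section 4).

## 2 Background

Invariance-based methods obtain identification from differences between environments. Mogensen et al. (2022) describe the outputs of ICP and IAS graphically, and Pfister et al. (2021) describe the stable blanket. Patel (2026) and Zhang, Mazumder & Taeb (2026) recover the full parent set when the environments are sufficiently heterogeneous. These results certify no parent from a single environment. Restricting the form of the mechanism of $Y$ is another route (Bodik & Chavez-Demoulin, 2023), which we do not take.

Constraint-based methods test independence between all kinds of pairs and assume faithfulness for all of them (Spirtes et al., 2000; Mooij et al., 2020; Zheng et al., 2024). With that stronger assumption they can orient more edges. The closest work in technique is Claassen & Heskes (2011), who combine minimal independences and dependences with acyclicity. The soundness of our rules follows from theirs. Their completeness theorem uses statements about all pairs. What is new here is completeness when every test has response $Y$, together with the description of the identified sets.

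Gu et al. (2025) prove that linear invariance pursuit is NP-hard. Zhang, Shiragur & Uhler (2024) and Franquesa Monés et al. (2026) bound the number of independence tests for global problems. Our lower bounds adapt their device of hiding a few independences in a dense graph.

## 3 Method

### 3.1 Definitions and assumptions

Let $G$ be a DAG whose nodes are the target $Y$, the observed *predictors* $O=\{E,X_1,\dots,X_d\}$, and finitely many hidden variables. The target is real with finite variance. Other variables take values in standard Borel spaces. A single environment corresponds to a constant, isolated $E$.

We write $\mathsf{PA}$ for parents, $\mathsf{DE}$ for proper descendants, and $\mathsf{An}(T)$ for $T$ together with its ancestors. The *family* of $v$ is $\mathsf{fam}(v)=\{v\}\cup\mathsf{PA}(v)$. We drop braces around single nodes. Let $M(T)$ be the moral graph of $\mathsf{An}(T\cup Y)$, obtained by making the family of each of its nodes a clique.

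In an undirected graph, $N(C)$ is the set of nodes outside $C$ with a neighbour in $C$. A node is *simplicial* if its neighbours form a clique. A *chordless cycle* has length at least four. We use three classical facts. The first two are from Lauritzen et al. (1990) and the third is from Dirac (1961).

- $S$ d-separates $Y$ from $a$ if and only if it separates them in $M(S\cup a)$.
- A law is Markov to a DAG if and only if, in a topological order, each variable is independent of its predecessors given its parents. Separation in the moral graph of any ancestral set then implies conditional independence.
- A graph without chordless cycles is complete or has two non-adjacent simplicial nodes.

Let $\mathsf{MMSE}(S)=\mathbb E\,\mathrm{Var}(Y\mid S)$, which cannot increase when $S$ grows. A *query* is a pair $(a,S)$ with $a\in O$ and $S\subseteq O\setminus a$. For $a=E$, it *passes* if $S$ is invariant, that is, $Y\perp\!\!\!\perp E\mid S$. For $a\ne E$, it passes if $\mathsf{MMSE}(S\cup a)=\mathsf{MMSE}(S)$. We assume that all tests return correct results, and that:

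1. the law is Markov to $G$;
2. $E$ has no parent;
3. the parents of $Y$ are observed ($E$ may be one of them);
4. (*target faithfulness*) $(a,S)$ passes only if $S$ d-separates $Y$ from $a$.

The converse of (4) follows from (1). Nguyen & Sabuncu use (4) for $a=E$ in the proof of their Lemma 3.3. We need it for every $a$. It holds generically in linear Gaussian models with mean shifts (Corollary 3.10). Our identifiability theorem is unchanged if the MMSE test is replaced by a conditional independence test.

An *explanation* is any DAG and law satisfying (1)–(4) that give the true law of the observed variables. The same queries pass in every explanation.

For an undirected graph $F$, let $F^\circ$ be the graph on its observed nodes in which two nodes are adjacent when $F$ joins them by an edge or by a path with hidden interior. An observed set separates the same observed pairs in $F$ and $F^\circ$. Put $H=M(\emptyset)^\circ$. By (3), the neighbours of $Y$ in $H$ are its parents.

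Delete simplicial nodes other than $Y$ and $E$ from $H$, one at a time, for as long as possible. (Madigan & Mosurski, 1990, use this reduction to study collapsibility.) Let $K$ be the set that remains. It does not depend on the order, because no node of one terminal set can be the first of that set to be deleted in another run. Let $\Delta$ be the largest degree in $H[K]$ of a node outside $\mathsf{fam}(Y)$, or $0$ if there is none.

A predictor $a$ is *inseparable* if no query $(a,S)$ passes. A predictor $v$ is a *breaker* if some $(a,S)$ passes while $(a,S\cup v)$ fails. Define
$$L=\mathsf{PA}(Y)\cap K,\qquad U=\{\text{inseparable predictors that are not breakers}\}.$$

### 3.2 ICP, IAS and MMSE-ICP

Call $(a,S)$ *minimal* if it passes and $(a,S\setminus v)$ fails for every $v\in S$. The next lemma collects known properties (Tian et al., 1998; Claassen & Heskes, 2011).

**Lemma 3.1.**

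(i) If a predictor $v$ is outside $\mathsf{An}(S\cup\{a,Y\})$, then $(a,S\cup v)$ passes if and only if $S$ separates $Y$ from $a$ in $M(S\cup\{a,v\})$.

(ii) No ancestor of $Y$ is a breaker. Every observed descendant of a breaker is a breaker.

(iii) If $(a,S)$ is minimal, then $S\subseteq\mathsf{An}(\{a,Y\})$.

*Proof.* (i) The node $v$ lies in only one family of this graph. It is therefore simplicial, and any path through it can skip it.

(ii) Adding a node of $\mathsf{An}(S\cup\{a,Y\})$ to $S$ leaves the moral graph unchanged and preserves separation. So if $v$ breaks $(a,S)$, then $v$ and each descendant $w$ lie outside that set. Now apply (i), noting that $M(S\cup\{a,w\})$ contains $M(S\cup\{a,v\})$.

(iii) Otherwise let $v$ be the topologically last node of $S\setminus\mathsf{An}(\{a,Y\})$. It is not an ancestor of another node of $S$. By (i), $S\setminus v$ separates $Y$ from $a$ in $M(S\cup a)$, and hence in its subgraph $M((S\setminus v)\cup a)$. This contradicts minimality. ∎

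Parents are inseparable, and $\mathsf{PA}(Y)$ separates $Y$ from all other non-descendants. With (ii), this gives
$$U\cap\mathsf{An}(Y)=\mathsf{PA}(Y).\tag{A}$$
Also, by (2), the query $(E,\emptyset)$ passes exactly when $E\notin\mathsf{An}(Y)$.

Among the inclusion-minimal invariant sets, ICP returns the intersection, IAS the union, and MMSE-ICP the one with the smallest MMSE.

**Proposition 3.2.** *Suppose $E\notin\mathsf{PA}(Y)$. If $E\notin\mathsf{An}(Y)$, MMSE-ICP returns $\emptyset$. Otherwise it returns $P^*=N(C)$, where $C$ is the component of $E$ in $H-\mathsf{fam}(Y)$ and neighbours are taken in $H$.*

*Proof.* The first case is immediate. In the second, Lemma 3.1(iii) shows that the minimally invariant sets are the minimal separators of $E$ and $Y$ in $H$. The set $P^*\subseteq\mathsf{PA}(Y)$ is one of them, since each of its nodes is adjacent to both $C$ and $Y$.

Let $S$ be another. Each $s\in S$ lies on a path from $E$ to $Y$ avoiding $S\setminus s$. If $s\notin C\cup P^*$, this path reaches $P^*$ before $s$ and can go straight to $Y$, avoiding $S$. Hence $S\subseteq C\cup P^*$, and $Y$ is independent of $S\setminus P^*$ given $P^*$. By minimality there is some $p\in P^*\setminus S$. As $p$ is inseparable,
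$$\mathsf{MMSE}(S)>\mathsf{MMSE}(S\cup p)\ge\mathsf{MMSE}(S\cup P^*)=\mathsf{MMSE}(P^*).\qquad∎$$

### 3.3 Finding causal parents from cycles of minimal sets

#### 3.3.1 Simplicial nodes

Call a DAG a *funnel* if all its nodes lie in $\mathsf{An}(Y)$. The first lemma is a form of node removal by arc reversal (Shachter, 1986).

**Lemma 3.3 (Elimination).** *Let $D$ be a funnel and $v\ne Y$. There is a funnel $D'$ on the other nodes whose moral graph arises from that of $D$ by making $N(v)$ a clique and deleting $v$. Parentless nodes stay parentless, and the marginal of any law Markov to $D$ is Markov to $D'$.*

*Proof.* Fix a topological order, and let $c_1<\dots<c_r$ be the children of $v$, so $r\ge1$. Give $c_i$ the new family
$$Q_i=\big(\mathsf{fam}(v)\cup\mathsf{fam}(c_1)\cup\dots\cup\mathsf{fam}(c_i)\big)\setminus v,$$
and keep the other families. The order remains topological, and each path $u\to v\to c_i$ is replaced by an edge. Since $Q_i\subseteq Q_r=N(v)$, the moral graph is as stated.

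In the moral graph of $c_i$ and its predecessors in $D$, the set $Q_i\setminus c_i$ separates $\{v,c_i\}$ from the rest. This gives the ordered Markov property at $c_i$. At other nodes it is inherited. ∎

Eliminate the hidden ancestors of $Y$, and then the nodes deleted in forming $K$. This gives a funnel $D_K$ with moral graph $H[K]$. The law of $K$ is Markov to $D_K$, and $E$, if present, has no parent in it.

Suppose a graph $F$ is reduced to $F[T]$ by successively deleting simplicial nodes. Let $N^+(b)$ be the neighbours of $b$ at its deletion. Call $B\supseteq T$ *closed* if $N^+(b)\subseteq B$ for all $b\in B\setminus T$. The set of nodes remaining at any stage is closed.

**Lemma 3.4 (Shortcut).** *If $B$ is closed, a set $S$ separates two nodes of $B$ in $F$ if and only if it separates them in $F[B]$.*

*Proof.* Take a shortest path between them in $F$ that avoids $S$. If it leaves $B$, let $b$ be its earliest deleted node outside $B$. Both path neighbours of $b$ are present when $b$ is deleted. For a neighbour outside $B$ this follows from the choice of $b$, and for one inside $B$ from closedness. They are therefore adjacent, so the path was not shortest. ∎

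**Lemma 3.5 (Witness).** *Let $v\ne Y$ be a non-simplicial node in the moral graph of a funnel. There are a node $y\notin\mathsf{fam}(Y)$ and a set $S$ with $v\in S\subseteq N(y)$ such that $S$ separates $Y$ from $y$ and no proper subset of $S$ does.*

*Proof.* Fix a topological order, in which $Y$ is last. Let $\ell(u)$ be the last node whose family contains $u$. Take non-adjacent neighbours $x,y$ of $v$. Then $\ell(x)\neq\ell(y)$, and we name them so that $\ell(y)<\ell(x)$. In particular $y\notin\mathsf{fam}(Y)$.

No node of $N(y)\cup y$ comes after $\ell(y)$. Hence a directed path $x\to\ell(x)\to\dots\to Y$ avoids $N(y)\cup y$; if $x=Y$, take the trivial path. Let $C$ be the component of $Y$ after removing $N(y)\cup y$, and put $S=N(C)\subseteq N(y)$. Since $x\in C$, we have $v\in S$. The set $S$ separates $Y$ from $y$, and each of its nodes is adjacent to both $C$ and $y$. ∎

#### 3.3.2 Alternative explanations

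We first show that treating all of $U$ as ancestors changes no query. Put $A=\mathsf{An}(U\cup Y)$, the node set of $M(U)$.

**Lemma 3.6.**

(i) The observed nodes of $A\setminus\mathsf{An}(Y)$ lie in $U$. In $M(U)^\circ$, the neighbours of $Y$ are exactly $U$, and every edge not in $H$ has both ends in $U\cup Y$.

(ii) A query $(a,S)$ passes if and only if $S$ separates $Y$ from $a$ in $M(S\cup a\cup U)$.

*Proof.* Call a node *linked* in a graph if it is $Y$, or is joined to $Y$ by an edge or a path with hidden interior. Every neighbour of a linked hidden node is linked. We prove three claims.

*Claim 1: each $u\in U$ is linked in $M(u)$.* Since $u$ is inseparable, the other predictors in $\mathsf{An}(\{u,Y\})$ do not separate it from $Y$.

*Claim 2: every predictor linked in $M(U)$ lies in $U$.* Let $W=A\cap O$. By Lemma 3.1(ii), $W$ contains no breaker. Thus any $w\in W\setminus U$ has a passing query, and so a minimal one $(w,S)$. Lemma 3.1(iii) gives $S\subseteq W$. Adding the other nodes of $W$ one at a time shows that $(w,W\setminus w)$ passes. As $M(W)=M(U)$, the node $w$ is not linked.

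*Claim 3: if $u\in U$ and $t\in\mathsf{An}(u)\setminus\mathsf{An}(Y)$, then all of $\mathsf{fam}(t)$ is linked in $M(u)$.* First let $t=u$. The only family of $M(u)$ containing $u$ is its own. So the path from Claim 1 enters $u$ from a parent that is hidden or equals $Y$, and this links the whole family.

Now induct backwards along a directed path from $t$ to $u$. The node $t$ lies in the family of its successor, so it is linked. If $t$ is hidden, its parents are linked too. If $t$ is observed, then $t\in U$ by Claim 2, and the first case applies in $M(t)\subseteq M(u)$.

The claims give the first two assertions of (i). An edge of $M(U)^\circ$ outside $H$ comes from a path with hidden interior that uses an edge inside $\mathsf{fam}(t)$, for some $t\in A\setminus\mathsf{An}(Y)$. By Claim 3 both ends of this path are linked. By Claim 2 they lie in $U\cup Y$.

In (ii), separation in the larger graph clearly implies passing. Conversely, suppose $(a,S)$ passes but a path from $Y$ to $a$ in $M(S\cup a\cup U)$ avoids $S$. Consider its last edge outside $M(S\cup a)$. This edge lies in $\mathsf{fam}(t)$ for some $t\in A\setminus\mathsf{An}(S\cup\{a,Y\})$. Choose $u\in U$ with $t\in\mathsf{An}(u)$. Then $u\notin\mathsf{An}(S\cup\{a,Y\})$.

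Replace the path up to and including that edge by a linking path from Claim 3. The result is a walk from $Y$ to $a$ in $M(S\cup\{a,u\})$ avoiding $S$. By Lemma 3.1(i), $u$ is a breaker, a contradiction. ∎

**Proposition 3.7.** *If $L\subseteq P\subseteq U$, there is an explanation $G'$ in which $\mathsf{PA}(Y)=P$ and $\mathsf{An}(Y)=K\cup P$. If $G$ has no hidden nodes, neither has $G'$.*

*Proof.* Unmarked notation refers to $G$.

*Step 1: an undirected graph.* In $M(U)$, contract each component of the subgraph on the hidden nodes to one vector-valued hidden node. Make the neighbours of each such node a clique. Then make $U$ a clique, and call the result $F$. By Lemma 3.6(i), the observed part of $F$ is the union of $H$ and the complete graph on $U\cup Y$. Separation in $F$ by an observed set implies separation in $M(U)$, and hence conditional independence.

*Step 2: reduction to $T=K\cup P$.* A parent deleted in forming $K$ was simplicial and adjacent to $Y$. Therefore
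$$\text{at its deletion, all its neighbours lay in }\mathsf{fam}(Y).\tag{B}$$
Delete nodes from $F$ in three rounds.

- First delete the hidden nodes. They are simplicial by construction.
- Next delete the nodes of $H$ outside $K\cup\mathsf{PA}(Y)$, in their original order. By (A) and (B), each has the same neighbours as at its original deletion, so it is simplicial.
- Last delete $U\setminus P$. By (A) and (B), the remaining neighbours of any node of $U\setminus L$ lie in the clique $U\cup Y$.

The last observation also shows that $L$ separates $(P\setminus L)\cup Y$ from $K\setminus\mathsf{fam}(Y)$ in $F[T]$. By Lemma 3.4 it does so in $F$.

*Step 3: the DAG.* On $K\setminus Y$ use the edges of $D_K$. List $P\setminus L$ as $p_1,\dots,p_s$. Give $p_i$ the parents $L\cup\{p_1,\dots,p_{i-1}\}$, and give $Y$ the parents $P$. This is a funnel on $T$ with moral graph $F[T]$.

Give each deleted node $b$ the parents $N^+(b)$. Nodes outside $A$ keep their parents, with any hidden parent in $A$ replaced by its contracted node. A topological order of $G'$ lists $K\setminus Y$, then $p_1,\dots,p_s,Y$, then the deleted nodes in reverse, then the nodes outside $A$.

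The parents and ancestors of $Y$ are as claimed, so (3) holds. If $E\in\mathsf{An}(Y)$, it is parentless in $D_K$. Otherwise $(E,\emptyset)$ passes, so $E\notin U$, and $E\notin A$ by Lemma 3.6(i). In both cases (2) holds.

*Step 4: the original law is Markov to $G'$.* We check the ordered property. On $K\setminus Y$ it comes from $D_K$. For $p_1,\dots,p_s,Y$ it follows from the separation in Step 2.

For a deleted node $b$, the observed set $N^+(b)$ separates $b$ from its other predecessors in the graph remaining at its deletion. By Lemma 3.4 it does so in $F$. For a node outside $A$, the predecessors are non-descendants in $G$, and the new parents contain the old ones. Thus (1) holds.

*Step 5: $G'$ separates exactly the passing queries.* Fix $(a,S)$ and let $R=\mathsf{An}(S\cup a)\setminus A$. This set is the same in both DAGs, because no edge enters $A$ and the edges outside $A$ agree. Let $\Phi$ and $\Phi'$ be the unions of the cliques on the families of the nodes of $R$, in $G$ and in $G'$ respectively.

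Let $B$ consist of the nodes of $F$ that lie in $\mathsf{An}_{G'}(S\cup\{a,Y\})$. It is closed, and the moral graph deciding the query in $G'$ is $F[B]\cup\Phi'$. We claim that $S$ separates $Y$ from $a$ in all or none of
$$F[B]\cup\Phi',\qquad F\cup\Phi',\qquad M(U)\cup\Phi=M(S\cup a\cup U).$$
For the first two, apply Lemma 3.4 to each maximal stretch of $F$-edges on a path. The ends of such a stretch are $Y$, $a$ or nodes of $\Phi'$, so they lie in $B$.

The second graph arises from the third by contracting connected hidden sets, joining nodes with a common hidden neighbour, and joining neighbours of $Y$. None of these operations changes which observed nodes can be reached from $Y$ while avoiding $S$. Lemma 3.6(ii) now gives (4). ∎

#### 3.3.3 Combining MMSE and invariance tests

> **Algorithm 1: cycleICP**
>
> **Input:** $E,X_1,\dots,X_d,Y$ and a size limit $m\le d$.
>
> 1. Run every query $(a,S)$ with $|S|\le m$.
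> 2. For each minimal query $(a,S)$ found and each $v\in S$, record an arc $v\Rightarrow a$.
> 3. Set $\hat K=O$. While some $v\in\hat K\setminus E$ has no arc to a node of $\hat K$, remove $v$.
> 4. Let $\hat I$ be the set of predictors $a$ for which no query $(a,S)$ passed.
>
> **Output:** $\hat K$, $\ \hat L=\hat I\cap\hat K$, and $\hat U=\hat I\setminus\{\text{breakers found}\}$.

**Theorem 3.8 (Identifiability).** *Assume (1)–(4).*

*(a) A set $P$ is the parent set of $Y$ in some explanation if and only if $L\subseteq P\subseteq U$.*

*(b) A predictor is an ancestor of $Y$ in every explanation if and only if it lies in $K$.*

*(c) For every $m$, Algorithm 1 has $\hat K\setminus E\subseteq K$. For $m\ge\Delta$, it has $\hat K=(K\setminus Y)\cup E$ and $\hat L=L$. For $m=d$, it also has $\hat U=U$.*

*In particular, $\mathsf{PA}(Y)$ is identifiable from the observed law exactly when $L=U$, and cycleICP then returns it.*

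*Proof.* We first show that $\hat K\setminus E$ consists of ancestors of $Y$ in any explanation. Otherwise take its topologically last non-ancestor $v$. There is an arc $v\Rightarrow a$ with $a\in\hat K$. By Lemma 3.1(iii), $v$ is a proper ancestor of $a$. Then $a\ne E$ by (2), and $a$ is a later non-ancestor of $Y$, a contradiction. Applying this to the explanation of Proposition 3.7 with $P=L$ gives $\hat K\setminus E\subseteq K$.

Now let $m\ge\Delta$. Each $v\in K\setminus\{Y,E\}$ is non-simplicial in $H[K]$. Lemma 3.5, applied to $D_K$, gives $y\in K\setminus\mathsf{fam}(Y)$ and a minimal separator $S\ni v$ of $Y$ and $y$ in $H[K]$, with $|S|\le\Delta$. By Lemma 3.4 it is a minimal separator in $H$, so $(y,S)$ is a minimal query. Every such $v$ thus has an arc into $K\setminus Y$, and none is ever removed. Hence $\hat K=(K\setminus Y)\cup E$.

Each non-parent in $K\setminus Y$ is separated from $Y$ by its at most $\Delta$ neighbours in $H[K]$. If $E\notin K$, then $(E,\emptyset)$ passes. Therefore $\hat L=L$. For $m=d$ all queries are run, so $\hat U=U$. This proves (c).

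The above shows that $K\setminus\{Y,E\}$ consists of ancestors in every explanation. The query $(E,\emptyset)$ decides whether $E$ is one. Together with Proposition 3.7 for $P=L$, this proves (b).

In any explanation, the nodes of $L$ are inseparable ancestors, and hence parents. Equation (A), applied to that explanation, puts its parents in $U$. Proposition 3.7 gives the converse, proving (a). ∎

**Corollary 3.9.**

*(i) A parent other than $E$ lies in $L$ if and only if it is adjacent in $H$ to a component of $H-\mathsf{fam}(Y)$ that contains $E$ or meets a chordless cycle of $H$.*

*(ii) Suppose $G$ has no hidden nodes. Call a child of $Y$ unshielded if it has a parent other than $Y$ that is not adjacent to $Y$. Then $U$ consists of $\mathsf{PA}(Y)$ and the children $c$ of $Y$ for which $\mathsf{An}(c)$ contains no unshielded child.*

*Proof.* (i) A node of $L\setminus E$ is non-simplicial in $H[K]$, so it has a neighbour in $K\cap C$ for some component $C$. If $E\notin C$, no node of $K\cap C$ is simplicial in $H[(K\cap C)\cup L]$. Since $L$ is a clique, Dirac's theorem gives a chordless cycle in this graph, and the cycle meets $C$.

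Conversely, neither $E$ nor a node of a chordless cycle is ever deleted. So a component $C$ of the stated kind contains some $y\in K$. The query $(y,N(C))$ is minimal. Thus $N(C)\subseteq\hat K$ for $m=d$, and $N(C)\subseteq L$.

(ii) The inseparable predictors are the parents and children of $Y$. An unshielded child, with parent $s$ not adjacent to $Y$, breaks any minimal query $(s,S)$. Its descendants are breakers by Lemma 3.1(ii).

Suppose $\mathsf{An}(c)$ contains no unshielded child. Working upwards from $c$, every node of $\mathsf{An}(c)\setminus\mathsf{An}(Y)$ is a child of $Y$ whose family contains only $Y$ and nodes adjacent to $Y$ in $G$. Let $(a,S)$ pass, so $a$ is not adjacent to $Y$. On a path from $Y$ to $a$ in $M(S\cup\{a,c\})$ avoiding $S$, the last edge outside $M(S\cup a)$ would end at a node adjacent to $Y$ in $M(S\cup a)$. This contradicts passing, so $c$ is not a breaker. ∎

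When $E\notin\mathsf{PA}(Y)$, Proposition 3.2 and the arcs into $E$ give
$$\hat S_{\rm ICP}\subseteq\hat S_{\text{MMSE-ICP}}\subseteq L\subseteq\mathsf{PA}(Y),\qquad\hat S_{\rm IAS}\subseteq K.$$
The gap is unbounded. In Figure 1(b), replace the long path from $X_1$ to $Y$ by $r$ parallel copies. The three earlier methods still return $\{X_1\}$. Since $\Delta=2$, cycleICP certifies all $r+1$ parents with $m=2$.

The converse also holds within the model class of Nguyen & Sabuncu. In a *shift model*, there are no hidden nodes, $E\in\{0,1\}$ is a fair coin, and every other variable is an affine function of its parents plus independent non-degenerate Gaussian noise.

**Corollary 3.10.** *For almost every shift model on $G$, assumption (4) holds, and every $P$ with $L\subseteq P\subseteq U$ is the parent set in a shift model with the same law. If $\mathsf{PA}(Y)\subseteq\mathsf{DE}(E)$ and $P\subseteq\mathsf{PA}(Y)$, then $P\subseteq\mathsf{DE}(E)$ in that model too.*

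*Proof.* For almost all parameters of a linear model, a partial correlation vanishes only under d-separation (Spirtes et al., 2000, Chapter 3). For (4), it is thus enough to show that a passing query has zero partial correlation. If $E\in S\cup a$, this holds because the conditional mean of $Y$ given $S\cup a$ is affine.

Otherwise let $x$ be the vector of the variables in $S\cup a$. With $\sigma$ the logistic function,
$$\mathbb E[Y\mid x,E]=\alpha+\beta^\top x+\gamma E,\qquad\mathbb E[E\mid x]=\sigma(\theta_0+\theta^\top x).$$
The least-squares slope of $E$ on $x$ is a multiple $\kappa\theta$, as in linear discriminant analysis. Passing means that $\beta_a+\gamma\theta_a\sigma'(\theta_0+\theta^\top x)$ vanishes identically, which forces $\beta_a=\gamma\theta_a=0$. So the least-squares coefficient $\beta_a+\gamma\kappa\theta_a$ of $a$ is zero.

Take $G'$ from Proposition 3.7 and put $E$ first in its order. Given its predecessors, each other variable is Gaussian with affine mean and constant variance. By the Markov property only its parents enter the mean, so this is a shift model. Generically every descendant of $E$ in $G$ is correlated with $E$, so it also descends from $E$ in $G'$. ∎

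In Figure 1(a), $L=\{X_1\}$ and $U=\{X_1,X_2\}$. Two models meeting all hypotheses of the original theorem therefore have the same law and different parent sets.

### 3.4 Complexity analysis

With $m=k$, cycleICP runs $(d+1)\sum_{j\le k}\binom dj=O(d^{k+1})$ queries and finds $L$ whenever $\Delta\le k$. Without hidden nodes, $\Delta$ is at most the largest Markov blanket size. The exponent cannot be lowered.

**Proposition 3.11.** *Let $2\le k\le d-2$. Suppose an adaptive randomized algorithm sees only whether queries pass, and returns $L$ with probability at least $2/3$ whenever $\Delta\le k$. Its worst-case number of queries is at least $\binom d{k+1}/(2k+4)$.*

*Proof.* Choose uniformly at random covariates $y_1,y_2,p_1,p_2$ and a disjoint set $Q$ of size $k-2$. Let $Z$ be the set of these $k+2$ nodes. Draw $y_1\to y_2$, $y_1\to p_1$, $y_2\to p_2$, and all edges from $Q$ to $y_1,y_2$. Set $\mathsf{PA}(Y)=Q\cup\{p_1,p_2\}$. Make every other covariate a child of all of $Z\cup Y$, leave $E$ isolated, and take a generic shift model. Then $K=Z\cup Y$, $\Delta=k$ and $L=\mathsf{PA}(Y)$.

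Queries with $a=E$ always pass. Any other passing query has $a\in\{y_1,y_2\}$ and $S\setminus E\subseteq Z$. It also has $|S\setminus E|\ge k$, since $H$ has $k$ internally disjoint paths from $Y$ to $a$. So a fixed query with $a\ne E$ passes with probability at most $(k+2)/\binom d{k+1}$.

Fix the random choices of an algorithm making at most $q$ queries, and consider its run when all queries with $a\ne E$ fail. The true run departs from it with probability at most $q(k+2)/\binom d{k+1}$. Its output is correct with probability at most $1/\binom dk\le1/6$. These two terms must sum to at least $2/3$. ∎

Nguyen & Sabuncu ask whether a general polynomial algorithm exists. For algorithms built from invariance tests and MMSE comparisons the answer is no, even on models where MMSE-ICP is correct.

**Proposition 3.12.** *Suppose $\mathsf{PA}(Y)\subseteq\mathsf{DE}(E)$ is promised to be the only invariant set. A deterministic algorithm that finds it from invariance tests and comparisons of $\mathsf{MMSE}$ between covariate sets needs $2^d-1$ invariance tests in the worst case.*

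*Proof.* Fix a generic covariance $\Sigma$ for $(X,Y)$. The coefficient vectors $\beta_S$ for regressing $Y$ on $S$ have no zero entry, and the residual variances $v_S$ are distinct. The hyperplanes $\{\mu:\mu_Y=\beta_S^\top\mu_S\}$ are therefore distinct.

For any covariate set $P$, choose $\mu$ on the hyperplane of $P$ only, and let $(X,Y)\mid E\sim\mathcal N(E\mu,\Sigma)$. This is a shift model on the complete DAG ordered as $E,P,Y$, rest, with $E\to Y$ removed. Its only invariant set is $P$. Also
$$v_S\le\mathsf{MMSE}(S)\le v_S+(\mu_Y-\beta_S^\top\mu_S)^2/4.$$
For small $\mu$, all comparisons thus have outcomes that do not depend on $P$. Each failed invariance test excludes just one of the $2^d$ candidates. ∎

## 4 Identification in Random Graphs

Nguyen & Sabuncu evaluate their methods on random DAGs with a random target. We analyse this kind of model at the population level. Order $n=d+1$ nodes, draw each forward edge independently with probability $\rho\in[1/n,1/2]$, and choose $Y$ uniformly. Then add $E$ with any set of children. Below, "whp" means with probability tending to one.

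We need a simple estimate on reachability, a topic studied in detail by Pittel & Tungol (2001).

**Lemma 4.1.** *Fix nodes $i<j$ and $s$ nodes between them. The probability that no directed path from $i$ to $j$ has its interior among these $s$ nodes is at most $\rho^{-1}e^{-\rho s/2}$.*

*Proof.* Put $q=1-\rho$ and $\varphi(r)=q^r/(1-q^r)$. Scan the $s$ nodes in order, and let $r$ count the nodes reached so far, including $i$. Each step raises $r$ by one with probability $1-q^r$. The conditional expectation of the next value of $\varphi$ is
$$\varphi(r)\Big(1-\rho\,\frac{1-q^r}{1-q^{r+1}}\Big)\le\varphi(r)(1-\rho/2).$$
Finally, $\varphi(1)\le1/\rho$, and $j$ is missed with conditional probability $q^r\le\varphi(r)$. ∎

**Theorem 4.2.** *If $n\rho/\log n\to\infty$, then whp $L=U=\mathsf{PA}(Y)$ for every choice of the children of $E$, including none. If $n\rho/\log n$ is bounded and $E$ has no children, then $L=\emptyset\ne\mathsf{PA}(Y)$ with probability bounded away from zero as $n\to\infty$.*

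*Proof.* Consider the first statement. Adding $E$ changes no adjacency among the other nodes, in $G$ or in $H$. By Corollary 3.9 we may therefore omit it. Fix $\eta>0$. With probability at least $1-\eta$, the position $t$ of $Y$ is at least $\eta n$. Condition on such a $t$.

*Children.* A given node after $Y$ has no parent among the non-parents preceding $Y$ with probability $(1-\rho(1-\rho))^{t-1}=o(1/n)$. So whp every child of $Y$ is unshielded, and $U=\mathsf{PA}(Y)$.

*One component touches all parents.* Reveal the edges into $Y$. Whp every interval of at least $t/10$ positions before $Y$ contains at least $t/30$ non-parents. By Lemma 4.1 and a union bound, whp any two predecessors of $Y$ at least $t/8$ positions apart are joined by a directed path with non-parent interior.

On this event, let $y$ be any non-parent ancestor at a position in $[5t/8,t)$, and let $C$ be its component in $H-\mathsf{fam}(Y)$. All non-parents at positions up to $t/2$ lie in $C$. Every parent is at least $t/8$ positions from one of them, chosen in $[1,t/8]$ or $[3t/8,t/2]$. So every parent is adjacent to $C$. By Corollary 3.9(i), it remains to find such a $y$ on a chordless cycle.

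*A chordless cycle.* We bound the probability of this event separately, revealing edges in a new order. For a constant $b$, take the window of $w=\lceil b/\rho\rceil=o(n)$ positions just before $Y$. Reveal the edges among the window and $Y$. Let $Z$ consist of $Y$ and its ancestors in the window.

The number of parents in the window is binomial with mean at least $b$, and each pair of them is joined independently with probability at most $1/2$. For large $b=b(\eta)$, with probability at least $1-\eta$, two of them, $p_1$ and $p_2$, are non-adjacent in $G$. Also $\mathbb E|Z|\le(1+\rho)^w\le e^{b+1}$. So $|Z|\le z:=e^{b+1}/\eta$ with probability at least $1-\eta$.

Next reveal the edges from earlier nodes into $Z$. Call an earlier node *free* if it has no child in $Z$, and *of type $j$* if its only child in $Z$ is $p_j$. These events have probabilities at least $2^{-z}$ and $\rho2^{-z}$, independently across nodes. Whp there are:

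- a free node $h$ at a position up to $t/4$;
- at least $2^{-z}t/8$ free nodes in $(t/4,t/2]$;
- nodes $y_1,y_2$ of types 1 and 2 in $[5t/8,3t/4]$.

By Lemma 4.1, whp $h$ has directed paths with free interior to both $y_1$ and $y_2$. Hence $H$ has a path from $y_1$ to $y_2$ with free interior. Take a shortest one.

Every family of $H$ containing $p_1$ or $p_2$ belongs to a node of $Z$. So free nodes are adjacent to neither, and $y_j$ is adjacent to $p_j$ but not to the other. Closing the path through $p_2$ and $p_1$ gives a chordless cycle containing $y_1$. The total failure probability is at most $3\eta+o(1)$, and $\eta$ was arbitrary.

For the second statement, let $n\rho\le c\log n$ with $c\ge1$. With probability bounded away from zero, $t\in[n/(6c),n/(3c)]$ and $Y$ has a parent. For such $t$, scan backwards from $Y$, and let $r$ count the nodes of $\mathsf{An}(Y)$ found so far. Each step raises $r$ with probability at most $\rho r$, so throughout
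$$\mathbb E[r(r+1)]\le2(1+2\rho)^t\le2n^{2/3}.$$
The probability that some node has two children in $\mathsf{An}(Y)$ is thus at most $n\rho^2n^{2/3}=o(1)$. If no node does, delete the proper ancestors in topological order. The remaining neighbours of each lie in the family of its only child in $\mathsf{An}(Y)$, so each is simplicial. Hence $K=\{Y\}$ and $L=\emptyset$. ∎

When $E$ has no children, ICP, IAS and MMSE-ICP return $\emptyset$ at every density.

## 5 Discussion

Prediction errors carry more causal information than a ranking of invariant sets extracts. Under target faithfulness, MMSE equalities and invariance tests reveal everything that the observed law reveals about the parent set. In sufficiently dense random graphs, that is the entire set.

The optimality is relative to assumptions (1)–(4). Full faithfulness together with tests among the covariates can identify more, for example the collider $X_1\to Y\leftarrow X_2$. Nonlinear or non-Gaussian additive noise can also identify more. In addition, the guarantee for $\hat L$ needs a valid upper bound on $\Delta$. With a smaller $m$, its members are guaranteed only to be ancestors, apart from $E$.

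Like the original theorem, ours assumes correct tests. The queries of cycleICP are fixed in advance, so its error probability is at most the sum of their error probabilities. Long cycles may produce weak dependences, however, and we have not studied finite-sample power or run experiments.

## References

- Bodik, J. & Chavez-Demoulin, V. (2023). Structural restrictions in local causal discovery: identifying direct causes of a target variable. arXiv:2307.16048.
- Claassen, T. & Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *UAI*.
- Dirac, G. A. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* 25.
- Franquesa Monés, M., Zhang, J. & Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Gu, Y., Fang, C., Xu, Y., Guo, Z. & Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.
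- Lauritzen, S. L., Dawid, A. P., Larsen, B. N. & Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* 20.
- Madigan, D. & Mosurski, K. (1990). An extension of the results of Asmussen and Edwards on collapsibility in contingency tables. *Biometrika* 77.
- Mogensen, P. B., Thams, N. & Peters, J. (2022). Invariant ancestry search. *ICML*. arXiv:2202.00913.
- Mooij, J. M., Magliacane, S. & Claassen, T. (2020). Joint causal inference from multiple contexts. *JMLR* 21.
- Nguyen, M. & Sabuncu, M. R. (2024). Efficient identification of direct causal parents via invariance and minimum error testing. *TMLR*. arXiv:2409.12797.
- Patel, R. (2026). What environment invariance identifies: minimal invariant sets in reproducing kernel Hilbert spaces. arXiv:2611.30609.
- Peters, J., Bühlmann, P. & Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B* 78.
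- Pfister, N., Williams, E. G., Peters, J., Aebersold, R. & Bühlmann, P. (2021). Stabilizing variable selection and regression. *Annals of Applied Statistics* 15.
- Pittel, B. & Tungol, R. (2001). A phase transition phenomenon in a random directed acyclic graph. *Random Structures & Algorithms* 18.
- Shachter, R. D. (1986). Evaluating influence diagrams. *Operations Research* 34.
- Spirtes, P., Glymour, C. & Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.
- Tian, J., Paz, A. & Pearl, J. (1998). Finding minimal d-separators. Technical report, UCLA.
- Zhang, J., Shiragur, K. & Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.
- Zhang, X., Mazumder, R. & Taeb, A. (2026). Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942.
- Zheng, Q., Liu, Y. & He, Y. (2024). Local causal discovery with background knowledge. arXiv:2408.07890.
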